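# THE NUMBER OF BOOTSTRAP CURVES NEEDED FOR QUANTILE-CALIBRATED SIMULTANEOUS BANDS

Claude

*Autonomous unpublished manuscript*

Bühlmann (1998) obtains a simultaneous band for a trend by lowering the level of pointwise bootstrap quantiles until a fraction $1-\alpha$ of the simulated curves lies inside. We ask how large the number $B$ of curves must be.

For the sieve bootstrap of a kernel smoother, over a set which is $\ell\to\infty$ bandwidths long, the critical size is $B_0=\text{const}\cdot\ell(\log\ell)^{1/2}$. We assume AR($\infty$) noise with four moments, a smooth trend and kernel, and rate conditions on the tuning parameters. The coverage tends to $0$ if $B/B_0\to0$ and to $1-\alpha$ if $B/B_0\to\infty$. In between, apart from a discrete set of ratios, we identify its limit. The limit is below $1-\alpha$ and is not monotone in $B$.

For an arbitrary continuous Gaussian bootstrap process, let $\alpha_S$ be the pointwise level of the ideal band. We show that the loss of coverage due to simulation vanishes when $B\gg\alpha_S^{-1}\log(1/\alpha_S)$, whatever the dimension and the covariance. This order cannot be improved in general.

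## 1. Introduction

Consider observations
$$Y_t=m(t/n)+Z_t,\qquad t=1,\dots,n, \tag{1.1}$$
with a smooth trend $m$ and stationary noise $Z_t$. In Section 4.2 of Bühlmann (1998), a confidence band for $m$ over a set $G$ is built from pointwise quantiles of sieve bootstrap curves. The common pointwise level is tuned by counting the curves that stay inside the band on all of $G$. The theory there concerns the exact bootstrap distribution, while the simulations use $B=500$ curves.

The same construction is used for trends by Friedrich, Smeekes and Urbain (2020). Versions for posterior samples and parameter vectors appear in Besag, Green, Higdon and Mengersen (1995), Mandel and Betensky (2008) and Montiel Olea and Plagborg-Møller (2019). Its ideal form is a balanced confidence set in the sense of Beran (1988).

When a single real statistic is bootstrapped, a small $B$ does little harm to coverage (Hall, 1986). Here the curves serve twice: they form the boundary of the band, and they are then counted as lying inside it. The resulting ties among extreme ranks are known from work on simulation envelopes; see Davison and Hinkley (1997, Section 4.2.4) and Myllymäki et al. (2017). If $G$ has $d$ points, counting these ties bounds the loss of coverage by a multiple of $d/B$. This says nothing for an interval or a fine grid. We know of no earlier result giving the order of $B$ that such bands need, or their coverage when $B$ is of that order.

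**Result 1.** Let $h$ be the bandwidth, $K$ the kernel and $\ell=|G|/h\to\infty$. Put
$$B_0=2\ell\Big(\frac{\lambda\log\ell}{\pi}\Big)^{1/2},\qquad \lambda=\frac{\int K'^2}{\int K^2}. \tag{1.2}$$
Suppose that $B/B_0\to\tau\in(0,\infty)$, with $\tau$ outside a discrete set. Under the regularity conditions of Section 3, the probability that the sieve bootstrap band covers the true trend tends to $\exp(-c_\kappa/\tau)$. Here $c_1=\sqrt2,c_2,\dots$ are universal constants, and $\kappa$ is the first index for which this expression falls below $1-\alpha$. The band is asymptotically exact at all levels if and only if $B/B_0\to\infty$.

**Result 2.** In the trend problem, $B_0$ has the order of $1/\alpha_S$. For a general continuous Gaussian process, at most one further logarithm is needed. The band contains a new draw with probability at least
$$1-\alpha-C_\alpha\Big(\frac{\log(1/\alpha_S)}{B\alpha_S}\Big)^{1/4},$$
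where $C_\alpha$ depends on $\alpha$ alone. There are Gaussian processes for which the coverage tends to zero whenever $B\alpha_S=o(\log(1/\alpha_S))$.

A geometric relative of Result 2 is due to Hayakawa, Lyons and Oberhauser (2023). They show that a point of halfspace depth $\gamma$ in $\mathbb R^d$ is likely to lie in the convex hull of a sample of size of order $d/\gamma$. Their bound holds for all distributions. Ours needs normality but does not involve the dimension.

Section 2 defines the procedure. Sections 3 and 4 state the two results, Section 5 evaluates the limit formula in an example, and Section 6 contains the proofs.

## 2. The model and the simulated band

**2.1. The sieve bootstrap.** The noise in (1.1) satisfies $\sum_{j\ge0}\phi_jZ_{t-j}=\varepsilon_t$, with $\phi_0=1$ and i.i.d. innovations $\varepsilon_t$. The trend is estimated by
$$\hat m(x)=(nh)^{-1}\sum_{t=1}^nK\Big(\frac{x-t/n}{h}\Big)Y_t,$$
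and $\tilde m$ is the same estimator with a pilot bandwidth $\tilde h$.

Fix $0<\delta<1/4$. Bühlmann's scheme fits Yule–Walker coefficients $\hat\phi_1,\dots,\hat\phi_p$ to $\hat Z_t=Y_t-\tilde m(t/n)$, $\delta n<t\le(1-\delta)n$. It draws $\varepsilon_t^*$ independently from the centered residuals of this fit. With $\hat\phi_0=1$, let $Z_t^*$ be the stationary solution of $\sum_{j\le p}\hat\phi_jZ^*_{t-j}=\varepsilon_t^*$. Then $\hat m^*$ is computed from $Y_t^*=\tilde m(t/n)+Z_t^*$. We write $\Delta=\hat m-m$, and $\Delta_1^*,\dots,\Delta_B^*$ for conditionally independent copies of $\hat m^*-\tilde m$.

**2.2. Calibration with $B$ curves.** The following steps apply to any continuous curves $X_1,\dots,X_B$ on a compact set $G$.

*Step 1.* Let $L_k(x)$ and $U_k(x)$ be the $k$th smallest and $k$th largest of $X_1(x),\dots,X_B(x)$. Put
$$\mathcal B_k=\{f:\ L_k\le f\le U_k\text{ on }G\}.$$
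Thus $\mathcal B_1$ is the envelope of all the curves. Let $\mathcal B_0$ consist of all functions.

*Step 2.* Compute $\hat\pi_k=B^{-1}\#\{b:X_b\in\mathcal B_k\}$.

*Step 3.* Return $\mathcal B_{\hat k}$, where $\hat k=\max\{k:\hat\pi_k\ge1-\alpha\}$.

For the trend we take $X_b=\Delta_b^*$. The confidence band is $[\hat m-U_{\hat k},\hat m-L_{\hat k}]$, and it covers $m$ exactly when $\Delta\in\mathcal B_{\hat k}$. Step 3 is the cautious reading of the requirement $\hat\pi_k\approx1-\alpha$. Taking the largest $k$ with $\hat\pi_k$ nearest to $1-\alpha$ can only narrow the band.

Define the *depth* of $f$ relative to the curves by
$$D(f)=\min_{x\in G}\min\big(\#\{b:X_b(x)\ge f(x)\},\ \#\{b:X_b(x)\le f(x)\}\big).$$
Let $D_b'$ be the depth of $X_b$ relative to the other $B-1$ curves. Then
$$f\in\mathcal B_k\iff D(f)\ge k,\qquad X_b\in\mathcal B_k\iff D_b'\ge k-1. \tag{2.1}$$
The shift by one in (2.1) causes the undercoverage. The next statement is the standard rank argument behind envelope tests (Myllymäki et al., 2017), and we record it for orientation.

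**Proposition 2.1.** *Let $X_0,X_1,\dots,X_B$ be exchangeable and $q=\lceil(1-\alpha)B\rceil$. Then*
$$\mathbb P[L_{\hat k}<X_0<U_{\hat k}\text{ on }G]\le\frac q{B+1}\le\mathbb P[X_0\in\mathcal B_{\hat k-1}].$$

So replacing $\hat k$ by $\hat k-1$ is a safe correction. It gives an infinite band when $\hat k=1$.

## 3. Coverage for kernel smoothers of a trend

We use the following conditions.

**(A1)** $\mathbb E\varepsilon_t=0$, $\mathbb E\varepsilon_t^2=\sigma^2>0$ and $\mathbb E\varepsilon_t^4<\infty$.

**(A2)** $\Phi(z)=\sum_j\phi_jz^j$ has no zero in $|z|\le1$, and $\sum_jj|\phi_j|<\infty$.

**(A3)** The order $p=p(n)\ge1$ is nonrandom, $p\tilde h\to0$, and $p^{1/2}\sum_{j>p}|\phi_j|=o(1/\log n)$.

**(K)** The trend has a Lipschitz second derivative. The kernel is a symmetric, compactly supported, twice continuously differentiable density, and $K''$ has bounded variation. The bandwidths satisfy $h\asymp n^{-1/5}$ and $\tilde h\asymp n^{-\beta}$ with $0<\beta<1/5$.

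**(G)** The set $G=G_n\subset[2\delta,1-2\delta]$ is a finite union of closed intervals, each of length at least $h$, and $\ell=|G|/h\to\infty$.

By (A2), the last part of (A3) holds whenever $p\ge(\log n)^2$. For causal invertible ARMA noise, $p\asymp\log n$ is enough. Condition (G) admits a fixed interval, and also any diverging number of disjoint $h$-neighborhoods.

Let $\Gamma_1<\Gamma_2<\cdots$ be the points of a unit rate Poisson process on $(0,\infty)$. Let $g_1,g_2,\dots$ be independent standard normal variables, independent of these points. Put $c_0=0$ and
$$c_k=\mathbb E\sup_{t\in\mathbb R}\big\{k\text{th smallest of }\Gamma_1e^{tg_1},\Gamma_2e^{tg_2},\dots\big\},\qquad k\ge1. \tag{3.1}$$

**Proposition 3.1.** *The sequence $c_k$ is nondecreasing and $c_1=\sqrt2$. The ratio $c_k/k$ is nonincreasing and tends to $1$.*

**Theorem 3.2.** *Assume (A1)–(A3), (K) and (G). Fix $0<\alpha<1$, put $a=-\log(1-\alpha)$, and suppose that $B/B_0\to\tau\in[0,\infty]$. Let $P_n$ be the probability that the sieve bootstrap band of Section 2.2 covers $m$ on $G$.*

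(i) *If $\tau=0$, then $P_n\to0$.*

(ii) *If $c_{\kappa-1}<a\tau<c_\kappa$ for some integer $\kappa\ge1$, then $\mathbb P[\hat k=\kappa]\to1$ and*
$$P_n\to\exp(-c_\kappa/\tau)<1-\alpha.$$

(iii) *If $\tau=\infty$, then $P_n\to1-\alpha$.*

**Corollary 3.3.** *Under (A1)–(A3), (K) and (G), we have $P_n\to1-\alpha$ for every $\alpha\in(0,1)$ if and only if $B/B_0\to\infty$. In case (ii) with $\kappa\ge2$,*
$$(1-\alpha)^{\kappa/(\kappa-1)}<\lim P_n<1-\alpha. \tag{3.2}$$

*Proof.* If $B/B_0$ has a finite limit along a subsequence, then (i) or (ii) applies along it for all but countably many $\alpha$. For (3.2), use $c_\kappa/\kappa\le c_{\kappa-1}/(\kappa-1)<a\tau/(\kappa-1)$. ∎

Thus the observed index $\hat k$ indicates how much coverage has been lost.

**Remark 3.1.** More simulation can lower the coverage. For $\tau<\sqrt2/a$ the algorithm returns the envelope, and the limit $\exp(-\sqrt2/\tau)$ increases with $\tau$ toward $1-\alpha$. As $\tau$ passes $\sqrt2/a$, the limit drops to $(1-\alpha)^{c_2/c_1}$, where $\sqrt2\le c_2/c_1\le2$.

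**Remark 3.2.** A band of constant width behaves differently. Center it at $\hat m-\mathbb E^*\Delta_1^*$, and take as half-width the $q$th smallest of the numbers $\max_G|\Delta_b^*-\mathbb E^*\Delta_1^*|$. By Lemma 6.3 and (6.9) below, its coverage tends to $q/(B+1)$ for every fixed $B$. The growth of $B$ in Theorem 3.2 is therefore the cost of learning the shape of the band from extreme order statistics.

**Remark 3.3.** The constants (3.1) arise from a Poisson process of parabolas. This process is familiar from Gaussian convex hulls and from maxima of independent Gaussian processes (Eddy and Gale, 1981; Kabluchko, Schlather and de Haan, 2009). The value $c_1=\sqrt2$ agrees with the asymptotic number $2(2\pi\log B)^{1/2}$ of vertices of a Gaussian polygon (Rényi and Sulanke, 1963). Our reduction to Gaussian curves uses strong approximation, in the manner of Wu and Zhao (2007).

## 4. Arbitrary Gaussian bootstrap distributions

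Let $X$ be a Gaussian process on a compact metric space $G$, with continuous paths and nowhere vanishing variance. Linear smoothers resampled with normal multipliers, as in Friedrich, Smeekes and Urbain (2020), are exactly Gaussian given the data. So are draws from a Gaussian posterior. In this section $X_0,X_1,\dots,X_B$ are independent copies of $X$, so that simulation is the only source of error.

The algorithm commutes with pointwise increasing affine maps. We may therefore assume that $X$ has mean zero and variance one. Let $Q$ be the standard normal upper tail, and define $u$ and $\alpha_S$ by
$$\mathbb P\big[\max_G|X|\le u\big]=1-\alpha,\qquad\alpha_S=2Q(u).$$
The ideal band is $[-u,u]$, and $\alpha_S$ is its pointwise level.

**Theorem 4.1.** *For each $0<\alpha<1$ there is a constant $C_\alpha$ such that, for every such process and every $B\ge1$,*
$$\mathbb P[X_0\in\mathcal B_{\hat k}]\ge1-\alpha-C_\alpha\Big(\frac{\log(1/\alpha_S)}{B\alpha_S}\Big)^{1/4}.$$

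**Theorem 4.2.** *For each $0<\alpha<1$ there is a sequence of such processes, with $\alpha_S\to0$, for which*
$$\frac{B\alpha_S}{\log(1/\alpha_S)}\to0\quad\text{implies}\quad\mathbb P[X_0\in\mathcal B_1]\to0.$$

Since $\mathcal B_k\subset\mathcal B_1$ for all $k\ge1$, no other choice of the pointwise level helps in Theorem 4.2. The two theorems determine the order of $B$ needed uniformly over Gaussian processes. We do not claim that the exponent $1/4$ is optimal.

The proof of Theorem 4.1 does not require the empirical quantiles to be equally accurate on all of $G$. High accuracy is needed only where $|X_0|$ is close to its maximum, and this set always has small expected Gaussian width.

**Remark 4.1.** Normality cannot simply be dropped. Let $X(i)=RV_i$, $1\le i\le d$, where $R$ is uniform on $[1,2]$, the $V_i$ are uniform on $[-1,1]$, and all are independent. As $d\to\infty$, the pointwise level of the ideal band tends to $\mathbb P[|RV_1|>2-\alpha]>0$. Yet for every fixed $B$, the probability that a new draw lies in $\mathcal B_1$ tends to zero.

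## 5. Numerical illustration

Take $h=0.024$, $|G|=0.9$ and $\lambda=1/2$. These values correspond to the ozone example of Bühlmann (1998) and give $B_0\approx57$. For $\alpha=0.05$, the formula in Theorem 3.2 with $\tau=B/B_0$ yields:

| $B$ | 200 | 500 | 1000 | 1500 |
|---|---|---|---|---|
| Limiting coverage | 0.67 | 0.85 | 0.92 | 0.948 |

The formula reaches $0.95$ near $B=1570$ and then drops to between $0.90$ and $0.93$. These numbers indicate only the scale of the effect. They are not finite sample coverages for the ozone analysis, which uses a grid of points and a kernel of unbounded support.

## 6. Proofs

We write $\varphi$ for the standard normal density. The letters $c$ and $C$ denote positive constants that may change from line to line.

**Proof of Proposition 2.1.** For $0\le b\le B$, let $D_b$ be the depth of $X_b$ relative to the other $B$ curves among $X_0,\dots,X_B$. These depths are exchangeable, $D_0=D(X_0)$, and $D_b\ge D'_b$ for $b\ge1$.

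At least $q$ indices have $D_b'\ge\hat k-1$. So $X_0\notin\mathcal B_{\hat k-1}$ implies that at least $q$ of the $D_b$ strictly exceed $D_0$. This has probability at most $1-q/(B+1)$.

By maximality of $\hat k$, at least $B-q+1$ indices have $D'_b\le\hat k-1$. For such $b$, consider a point $x$ where this depth is attained, say on the upper side. There $X_b(x)\ge U_{\hat k}(x)$. If $X_0$ lies strictly inside the band, then $X_0(x)<X_b(x)$, so $D_b\le\hat k-1<D_0$. The probability that at least $B-q+1$ depths are strictly below $D_0$ is at most $q/(B+1)$. ∎

**Lemma 6.1.** *We have $c_1=\sqrt2$ and $c_{k+1}\le(1+1/k)c_k$ for $k\ge1$.*

*Proof.* The pairs $(z_i,g_i)$, with $z_i=\log\Gamma_i$, form a Poisson process of intensity $e^z\varphi(g)$. The concave function $\min_i(z_i+tg_i)$ has almost surely a unique maximum. It occurs where two lines with slopes $g<0<g'$ cross and no other line lies below.

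The number of lines below a point $(t,y)$ is Poisson with mean $e^{y+t^2/2}$. Passing from the two intercepts to the crossing point $(t,y)$ has Jacobian $g'-g$. Moreover $e^{-tg}\varphi(g)=e^{t^2/2}\varphi(g+t)$, and
$$\iint_{g<0<g'}(g'-g)\varphi(g+t)\varphi(g'+t)\,dg\,dg'=\varphi(t).$$
The Mecke formula therefore gives
$$c_1=\iint e^{3y}\exp(-e^{y+t^2/2})\,e^{t^2}\varphi(t)\,dy\,dt=2\int e^{-t^2/2}\varphi(t)\,dt=\sqrt2.$$

For the inequality we use thinning, in the spirit of Clarkson and Shor (1989). Let $N(y)=\min_t\#\{i:\Gamma_ie^{tg_i}\le y\}$, so that $c_k=\int_0^\infty\mathbb P[N(y)<k]\,dy$. Delete each point independently with probability $\epsilon$. By scaling, this changes $c_k$ into $c_k/(1-\epsilon)$. If $N(y)=k$, deleting any of the $k$ points counted at a minimizing $t$ brings $N(y)$ below $k$. Hence
$$\frac{c_k}{1-\epsilon}\ge c_k+\big(1-(1-\epsilon)^k\big)(c_{k+1}-c_k).$$
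By induction all $c_k$ are finite. Now let $\epsilon\downarrow0$. ∎

**Lemma 6.2.** *Let $X_0,X_0',X_1,\dots,X_B$ be independent copies of a fixed centered stationary Gaussian process $X$ on $\mathbb R$. Suppose that $X$ has $C^1$ paths and a compactly supported covariance $r$ with $r(0)=-r''(0)=1$. Let $V$ run through a sequence of finite unions of closed intervals, with interval lengths bounded away from zero and total length $\Lambda\to\infty$. Let $k$ be fixed or tend to infinity, and suppose that*
$$2\Lambda\Big(\frac{\log\Lambda}\pi\Big)^{1/2}\frac kB\to\theta\in(0,\infty),\qquad|\zeta|=o\big((\log\Lambda)^{-1/2}\big).$$
*Put $\rho=c_k/k$ for fixed $k$, and $\rho=1$ if $k\to\infty$. Then*
$$\mathbb P[L_k-\zeta\le X_0\le U_k+\zeta\text{ on }V]\to e^{-\rho\theta}.$$
*The probability that both $X_0$ and $X_0'$ satisfy these inequalities tends to $e^{-2\rho\theta}$.*

*Proof.* In this proof, define $u$ by $Q(u)=\gamma:=k/B$. Then $u^2\sim2\log\Lambda$ and
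$$2\Lambda u\gamma/\sqrt{2\pi}\to\theta. \tag{6.1}$$

*Step 1: short intervals.* By Rice's formula, the mean number of upcrossings, or of downcrossings, of a level $v$ is $\varphi(v)/\sqrt{2\pi}$ per unit time. So eventually, for $|v-u|\le1$ and an interval $J$ of length $\epsilon/u$,
$$(1-\epsilon/2)Q(v)\le\mathbb P[\min_JX>v]\le\mathbb P[\max_JX>v]\le(1+\epsilon/2)Q(v). \tag{6.2}$$
The ratio $Q(u-y/u)/\gamma$ tends to $e^y$ for fixed $y$. Eventually it lies in $[e^{y/2},e^{2y}]$ for all $0\le y\le u$.

*Step 2: low exits are rare.* Fix an integer $A\ge4$ and put $v_A=u-A/u$. An *upward exit* is a point $s$ with $X_0(s)>U_k(s)+\zeta$. Call it *low* if $X_0(s)\le v_A$, and *high* otherwise.

Let $|J|=1/u$ and $3\le y\le u$. By (6.2), the number of curves that stay above $u-y/u$ on $J$ is binomial with mean at least $ke^{y/2}/2\ge2k$. Chernoff's bound gives
$$\mathbb P[\min_JU_k\le u-y/u]\le\exp(-e^{y/2}/16).$$
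Eventually $|\zeta|\le1/u$, so an exit with $X_0(s)\le u-j/u$ forces $U_k(s)\le u-(j-1)/u$. Split according to the height of $X_0(s)$, and use (6.2) and independence. The probability of a low exit in $J$ is at most
$$\frac32\gamma\sum_{j=A}^{\lfloor u\rfloor-1}e^{2(j+1)}\exp\Big(-\frac{e^{(j-1)/2}}{16}\Big)+\exp\Big(-\frac{e^{(\lfloor u\rfloor-1)/2}}{16}\Big)\le(\epsilon_A+o(1))\gamma, \tag{6.3}$$
where $\epsilon_A\to0$ as $A\to\infty$.

*Step 3: one window.* Fix $T$, and put $\xi(t)=u(X(t/u)-u)$ for $0\le t\le T$. With $y=\xi(0)$,
$$\xi(t)=r(t/u)y-u^2(1-r(t/u))+\xi^\circ(t),\qquad\xi^\circ(t)=\int_0^t\big(X'(s/u)-r'(s/u)X(0)\big)\,ds.$$
The process $\xi^\circ$ is independent of $y$. It converges uniformly to $gt$, where $g=X'(0)$ is standard normal. The integrand has variance at most one, so Jensen's inequality gives $\mathbb E\exp(4\max|\xi^\circ|)\le2e^{8T^2}$.

The density of $y$ is $(\varphi(u)/u)\exp(-y-y^2/(2u^2))$, and $\varphi(u)/u\sim\gamma$. For $y<0$ we eventually have $\max\xi\le y/2+\max|\xi^\circ|$, so that $\mathbb P[\max\xi>-A\mid y]\le Ce^{2y}$. Dominated convergence now shows that, restricted to $\{\max\xi>-A\}\subset C[0,T]$, the measure $\gamma^{-1}\mathbb P[\xi\in\cdot]$ converges weakly. Its limit is the corresponding restriction of the image of $e^{-y}\varphi(g)\,dy\,dg$ under $(y,g)\mapsto y+gt-t^2/2$.

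Let $H_n(t)=u(U_k(t/u)-u)$. We claim that $H_n\vee(-A)$ converges in distribution in $C[0,T]$ to $H\vee(-A)$, for a stationary process $H$.

For fixed $k$ we have $B\gamma=k$, so the rescaled curves that exceed $-A$ converge to a Poisson process. The claim holds with $H(t)$ equal to the $k$th largest of the parabolas $\log(k/\Gamma_i)+g_it-t^2/2$. Their vertices have intensity $k(2\pi)^{-1/2}e^{-y}\,dg\,dy$, so $H$ is stationary.

For $k\to\infty$ the claim holds with $H=0$. Given $y>0$, choose $\epsilon$ with $(1-\epsilon/2)e^y>1>(1+\epsilon/2)e^{-y}$, and cover $[0,T]$ by finitely many intervals of length $\epsilon$. By (6.2) and the binomial law of large numbers, $\mathbb P[\max|H_n|\le y]\to1$.

The curve $X_0$ is independent of $H_n$, and $u\zeta\to0$. Boundary events have limiting measure zero because $y$ has a density. Integrating over $y$, we get
$$\gamma^{-1}\mathbb P\big[\text{high exit in }[0,T/u]\big]\to I_A(T):=\frac1{\sqrt{2\pi}}\int_{\mathbb R}\mathbb E\max_{0\le t\le T}e^{-(t-g)^2/2-(H(t)\vee(-A))}\,dg.$$
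The integrand is at most $\exp(A-\operatorname{dist}(g,[0,T])^2/2)$. By stationarity, and then by monotone convergence and (3.1),
$$\lim_{A\to\infty}\lim_{T\to\infty}\frac{\sqrt{2\pi}\,I_A(T)}T=\mathbb E\sup_{t\in\mathbb R}e^{-t^2/2-H(t)}=\rho. \tag{6.4}$$

*Step 4: one cell.* Cover an interval of fixed length $\omega$ by consecutive windows of length $T/u$. Let $N$ count the windows in which $X_0$ exceeds $v_A$. We use the classical relation
$$\mathbb P\big[\max_{[0,\omega]}X>v\big]\sim\omega\varphi(v)/\sqrt{2\pi},\qquad v\to\infty$$
(Leadbetter, Lindgren and Rootzén, 1983, Theorem 12.2.9). Together with Rice's formula it gives
$$\mathbb E(N-1)_+=\mathbb EN-\mathbb P[N\ge1]\le(\omega e^A/T+o(1))u\gamma.$$
For any family of these windows, the sum of the probabilities of a high exit exceeds the probability of their union by at most $\mathbb E(N-1)_+$.

Let $V'$ be a union of a bounded number of closed subintervals of the given interval. The number of windows contained in $V'$, and the number meeting it, are both $|V'|u/T+O(1)$. Use (6.3) for the low exits, and let $T\to\infty$ and then $A\to\infty$. By (6.4), uniformly in $V'$,
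$$\mathbb P[\text{upward exit in }V']=\rho|V'|u\gamma/\sqrt{2\pi}+o(u\gamma). \tag{6.5}$$
By symmetry the same holds for downward exits.

Exits in both directions have probability $o(u\gamma)$. Indeed, after low exits are discarded by (6.3), they require $X_0(s)-X_0(s')>2v_A$ for two points of the interval. Since $\min r>-1$, these differences have variances bounded by a constant smaller than $4$, and the Gaussian concentration inequality gives probability $o(\gamma)$. Exits of both $X_0$ and $X_0'$ also have probability $o(u\gamma)$. After low exits are discarded, they require two independent events of probability $O(u\gamma)$.

*Step 5: many cells.* Let $r$ vanish outside $(-R,R)$. Cut the line into cells of length $\omega>R$, and remove a strip of length $R$ from the end of each. By averaging over translations, the grid can be placed so that the strips contain at most a fraction $R/\omega$ of the length of $V$. Only $O(\Lambda)$ cells meet $V$, each in a bounded number of intervals.

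By (6.1) and (6.5), an exit in the strips has probability at most $\rho\theta R/\omega+o(1)$. Exits in different trimmed cells are independent. Their probabilities tend to zero uniformly and have sum $\rho\theta(1-O(1/\omega))+o(1)$. For an exit of at least one of two curves, the sum is doubled up to $o(1)$. Letting $\omega\to\infty$ proves both assertions. ∎

**Proof of Proposition 3.1.** Monotonicity of $c_k$ is clear, so by Lemma 6.1 only the limit of $c_k/k$ remains. Apply Lemma 6.2 with $V=[0,\Lambda]$, $\zeta=0$ and $B=\lceil2k\Lambda(\log\Lambda/\pi)^{1/2}\rceil$. For each $k$ choose $\Lambda\ge k$ so large that the probability is within $1/k$ of $e^{-c_k/k}$. Along this diagonal sequence the probability tends to $e^{-1}$, by the case $k\to\infty$. ∎

We now pass to the sieve bootstrap. Let $W$ be Brownian motion, and consider
$$X(x)=\Big(nh\int K^2\Big)^{-1/2}\int K\Big(\frac{x-y/n}h\Big)\,dW(y). \tag{6.6}$$
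In the variable $s=\sqrt\lambda\,x/h$, this process has a law that does not depend on $n$ and meets the conditions of Lemma 6.2. The set $G$ then has length $\Lambda=\sqrt\lambda\,\ell$, and $2\Lambda(\log\Lambda/\pi)^{1/2}\sim B_0$.

Put $\hat\sigma^2=\mathbb E^*\varepsilon_t^{*2}$, $\hat\Phi(1)=\sum_{j\le p}\hat\phi_j$, and
$$\hat s=\frac{\hat\sigma}{\hat\Phi(1)}\Big(\frac{\int K^2}{nh}\Big)^{1/2},\qquad\tilde X_0=\frac{\Delta-\mathbb E^*\Delta_1^*}{\hat s},\qquad\tilde X_b=\frac{\Delta_b^*-\mathbb E^*\Delta_1^*}{\hat s}.$$
Let $\|\cdot\|$ be the supremum norm on $G$.

**Lemma 6.3.** *Assume (A1)–(A3), (K) and (G). On a suitable probability space there are independent copies $X_0,X_1,\dots$ of (6.6) such that*
$$\|\tilde X_0-X_0\|=o_P\big((\log n)^{-1/2}\big),\qquad\mathbb E^*\|\tilde X_b-X_b\|^4=O_P(n^{2\beta-3/5}),\quad b\ge1.$$
*The pairs $(\tilde X_b,X_b)$, $b\ge1$, are i.i.d. given the data and $X_0$.*

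*Proof.* We begin with the autoregressive fit. Put $t_p=\sum_{j>p}|\phi_j|$, so that $pt_p\to0$. Over the design points used in the fit, the mean square of $\tilde m-m$ is $O_P(\tilde h^4+(n\tilde h)^{-1})=O_P(\tilde h^4)$. Let $R_Z$ be the autocovariance of $Z$, and $\hat R$ the sample autocovariance of $\hat Z$. The sample autocovariances of $Z$ itself have mean absolute error $O(n^{-1/2})$, uniformly in the lag. The Cauchy–Schwarz inequality therefore gives
$$\sum_{j=0}^p|\hat R(j)-R_Z(j)|=O_P(p\tilde h^2).$$

The spectral density of $Z$ is bounded below, so the Yule–Walker matrix has an inverse of norm $O_P(1)$. Also $\sum_{j\ge0}\phi_jR_Z(i-j)=0$ for $i\ge1$. Thus $(\phi_1,\dots,\phi_p)$ solves the sample equations up to a vector of Euclidean norm $O_P(p\tilde h^2+t_p)$. The Euclidean error of $(\hat\phi_1,\dots,\hat\phi_p)$ has the same order. With $\hat\phi_j=0$ for $j>p$, (A3) yields
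$$\sum_j|\hat\phi_j-\phi_j|=o_P(1/\log n),\qquad\sum_jj|\hat\phi_j|=O_P(p^{1/2}). \tag{6.7}$$

It follows that the fitted residuals differ from the $\varepsilon_t$ by $o_P(1/\log n)$ in root mean square. Hence $\hat\sigma/\hat\Phi(1)=\sigma/\Phi(1)+o_P(1/\log n)$. Since $\sup_t\mathbb E\hat Z_t^4=O(1)$, Minkowski's inequality gives $\mathbb E^*\varepsilon_t^{*4}=O_P(1)$. By Wiener's lemma and (6.7), the inverse of the fitted filter has coefficients of absolute sum $O_P(1)$. So $\mathbb E^*Z_t^{*4}=O_P(1)$ as well.

Next we couple the partial sums. By Sakhanenko (1985), independent centered variables $\eta_1,\dots,\eta_n$ can be coupled with independent centered normal variables $\eta_t'$ of the same variances so that
$$\mathbb E\max_{i\le n}\Big|\sum_{t\le i}(\eta_t-\eta'_t)\Big|^4\le C\sum_t\mathbb E\eta_t^4,$$
with $C$ universal. Moreover,
$$\Phi(1)\sum_{t=1}^iZ_t-\sum_{t=1}^i\varepsilon_t=\sum_j\phi_j\sum_{t=1}^i(Z_t-Z_{t-j})$$
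has $L^4$ norm at most $2(\mathbb EZ_0^4)^{1/4}\sum_jj|\phi_j|$. Embedding the normal partial sums in a Brownian motion gives
$$\mathbb E\sup_{0\le y\le n}\Big|\sum_{1\le t\le y}Z_t-\frac{\sigma}{\Phi(1)}W(y)\Big|^4=O(n). \tag{6.8}$$

By (6.7), the same construction works conditionally for each bootstrap series, with the estimated parameters and the bound $O_P(np^2)$. We carry it out independently for the different series. The conditional law of their Brownian motions is fixed, so they are independent of the data and of $W$. Integration by parts against the kernel now gives $\mathbb E^*\|\tilde X_b-X_b\|^4=O_P(np^2/(nh)^2)$, which is the second assertion. Since $\|X_0\|=O_P((\log n)^{1/2})$, it also gives
$$\|(\Delta-\mathbb E\Delta)/\hat s-X_0\|=o_P\big((\log n)^{-1/2}\big).$$

It remains to compare the biases. We have $\mathbb E^*\Delta_1^*-\mathbb E\Delta=\mathcal L(\tilde m-m)$, where
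$$\mathcal Lf(x)=(nh)^{-1}\sum_tK\Big(\frac{x-t/n}h\Big)f(t/n)-f(x).$$
With suprema taken over $[\delta,1-\delta]$, this operator satisfies $\|\mathcal Lf\|\le C\sup|f|$ and
$$\|\mathcal Lf\|\le Ch^2\sup|f''|+C(nh)^{-1}\sup(|f|+|f'|).$$
Up to a uniform error $O((n\tilde h)^{-1})$, the function $\mathbb E\tilde m-m$ equals $\int K(y)(m(\cdot-\tilde hy)-m)\,dy$, whose second derivative is $O(\tilde h)$.

By (6.8), sums of $O(n\tilde h)$ consecutive $Z_t$ are uniformly $O_P((n\tilde h\log n)^{1/2})$. Summation by parts then bounds the $i$th derivative of $\tilde m-\mathbb E\tilde m$ by $O_P((\log n/(n\tilde h^{2i+1}))^{1/2})$, for $i=0,1,2$. Since $\hat s$ has order $h^2\asymp(nh)^{-1/2}$ and $\beta<1/5$, we get $\|\mathcal L(\tilde m-m)\|/\hat s=O_P(n^{-c})$. ∎

**Proof of Theorem 3.2.** By equivariance we may run the algorithm on the $\tilde X_b$, with $\tilde X_0$ in place of $\Delta$. Let $k$ be fixed or tend to infinity, with $kB_0/B\to\theta\in(0,\infty)$. We first show that
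$$\mathbb P[\Delta\in\mathcal B_k]\to e^{-\rho\theta},\qquad\hat\pi_{k+1}\to e^{-\rho\theta}\ \text{ in probability}. \tag{$*$}$$

Choose $\zeta\ge1/\log n$ with $\zeta=o((\log n)^{-1/2})$ and $\mathbb P[\|\tilde X_0-X_0\|>\zeta/2]\to0$. By Lemma 6.3, the number of $b\ge1$ with $\|\tilde X_b-X_b\|>\zeta/2$ is $O_P(Bn^{2\beta-3/5}\log^4n)$. On the other hand, $k\ge cBn^{-1/5}(\log n)^{-1/2}$. Since $\beta<1/5$, this number is at most $j=\lfloor k/\log n\rfloor$ with probability tending to one. For fixed $k$, eventually $j=0$.

On this event the $k$th largest of the $\tilde X_b$ lies between $U_{k+j}-\zeta/2$ and $U_{k-j}+\zeta/2$, where the $U$'s are formed from the Gaussian curves. The lower boundary is bracketed in the same way. Lemma 6.2 gives the first part of ($*$).

Let $D_1''$ and $D_2''$ be the depths of $\tilde X_1$ and $\tilde X_2$ relative to $\tilde X_3,\dots,\tilde X_B$. The same argument shows that $\mathbb P[D_1'\ge k]$ and $\mathbb P[D_1''\ge k]$ both tend to $e^{-\rho\theta}$, and that
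$$\mathbb P[D_1''\ge k,\ D_2''\ge k]\to e^{-2\rho\theta}.$$
Since $D_b''\le D_b'$, the last limit also holds for $D_1',D_2'$. By (2.1) and exchangeability, the mean of $\hat\pi_{k+1}$ tends to $e^{-\rho\theta}$ and its variance tends to zero. This proves ($*$).

For (ii), take $k$ fixed, so that $\rho\theta=c_k/\tau$, and recall that $\hat\pi_1=1$. In probability,
$$\hat\pi_\kappa\to e^{-c_{\kappa-1}/\tau}>1-\alpha,\qquad\hat\pi_{\kappa+1}\to e^{-c_\kappa/\tau}<1-\alpha.$$
So $\mathbb P[\hat k=\kappa]\to1$, and ($*$) gives the coverage.

For (i), the band lies within the envelope, which grows when curves are added. Hence $\limsup P_n\le e^{-\sqrt2/\tau'}$ for every $\tau'>0$.

For (iii), put $k_\pm=\lfloor(a\pm\epsilon)B/B_0\rfloor$ with $0<\epsilon<a$. By ($*$), $\mathbb P[k_-\le\hat k\le k_+]\to1$, and all limit points of $P_n$ lie in $[e^{-a-\epsilon},e^{-a+\epsilon}]$. Let $\epsilon\downarrow0$. ∎

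We turn to Section 4. Extend the standardized process to $S=G\times\{-1,1\}$ by $X(x,\pm1)=\pm X(x)$. Then $D(X_0)=\min_{x\in S}\#\{b:X_b(x)\ge X_0(x)\}$. Put
$$M_b=\max_SX_b,\qquad w=\mathbb EM_0,\qquad\mathbf X(x)=(X_1(x),\dots,X_B(x)).$$
Corollary 2.1 of Chernozhukov, Chetverikov and Kato (2014) states that
$$\sup_y\mathbb P[|M_0-y|\le\epsilon]\le4\epsilon(w+1). \tag{6.9}$$
In particular, the distribution function $F$ of $M_0$ is continuous.

The next lemma combines two known devices. The increment bound is the argument of Schechtman (2006). The rotation of two independent copies comes from the study of near-maximizers of Gaussian fields (Chatterjee, 2014; Ding, Eldan and Zhai, 2015).

**Lemma 6.4.** *Let $x_0$ be a maximizer of $X_0$, chosen as a function of $X_0$, and let $S(s)=\{x\in S:X_0(x)\ge M_0-s\}$ for $s>0$. Let $f:\mathbb R^B\to\mathbb R$ be 1-Lipschitz for the Euclidean norm; it may depend on $X_0$. Then, with $C$ universal,*
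$$\mathbb E\max_{x\in S(s)}|f(\mathbf X(x))-f(\mathbf X(x_0))|\le C(sw)^{1/2}.$$

*Proof.* Condition on $X_0$, and let $d(x,y)^2=\mathbb E(X(x)-X(y))^2$. Since the variances are equal, $\mathbf X(x)+\mathbf X(y)$ and $\mathbf X(x)-\mathbf X(y)$ are independent. Given the sum, $f(\mathbf X(x))-f(\mathbf X(y))$ is an odd 1-Lipschitz function of the difference. Gaussian concentration gives
$$\mathbb P\big[|f(\mathbf X(x))-f(\mathbf X(y))|>t\big]\le2e^{-t^2/(2d(x,y)^2)}.$$

Talagrand's comparison theorem states that a process with such increments has expected oscillation, on any set, at most a universal multiple of the expected supremum of $X$ on that set (Talagrand, 1987; Vershynin, 2018, Section 8.6). It therefore suffices to show that $\mathbb E\max_{S(s)}X_1\le2(sw)^{1/2}$.

This is clear for $s\ge w$. Otherwise put $t=(s/w)^{1/2}$. The process $(1-t^2)^{1/2}X_0+tX_1$ has the law of $X$. Restricting its maximum to $S(s)$ gives
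$$w\ge(1-t^2)^{1/2}(w-s)+t\,\mathbb E\max_{S(s)}X_1.$$
Hence $\mathbb E\max_{S(s)}X_1\le tw+s/t=2(sw)^{1/2}$. ∎

**Proof of Theorem 4.1.** Constants now depend only on $\alpha$. Since $\alpha_S\le\alpha$, we have $u\ge c$. Also $u^2\le2\log(1/\alpha_S)$, and Gaussian concentration gives $w\le u+C\le Cu$. Put
$$\mu=BQ(u),\qquad\eta=(u^2/\mu)^{1/4},\qquad s=\eta/u,$$
so that $1/(s\sqrt\mu)=\eta$. We must show that $\mathbb P[X_0\notin\mathcal B_{\hat k}]\le\alpha+C\eta$, and may assume $\eta\le1$. Then
$$B\varphi(y)\ge cu\mu\quad\text{and}\quad Q(y)\le C\varphi(y)\qquad\text{for }0\le y\le u+3s. \tag{6.10}$$

Let $v=M_0+2s$. The main step is the bound
$$\mathbb P[M_0\le u,\ D(X_0)<BQ(v)]\le C\eta. \tag{6.11}$$
Work on $\{M_0\le u\}$. Put $k=\lceil BQ(v)\rceil$ and $s_j=2^js$. Since $2s\le v-X_0(x)\le2v$, every $x\in S$ satisfies
$$s_j\le v-X_0(x)<s_{j+1}$$
for some $j\ge1$ with $s_j\le2v$. Such a point belongs to $S(s_{j+1})$.

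For $z\in\mathbb R^B$ with ordered coordinates $z_{(1)}\ge\dots\ge z_{(B)}$, define the 1-Lipschitz function
$$f_j(z)=\Big(\sum_{i=k}^B(z_{(i)}-v+s_j)_+^2\Big)^{1/2}.$$
If $D(X_0)<k$, then at some $x$ fewer than $k$ curves reach $X_0(x)$. For the corresponding $j$ we have $f_j(\mathbf X(x))=0$.

We compare this with the value at $x_0$. Let $N_j$ count the $b\ge1$ with $X_b(x_0)>v-s_j/2$. Given $X_0$, it is binomial with mean $BQ(v)+\mu_j$, where $\mu_j\ge s_jB\varphi(v)/2$. By Chebyshev's inequality and (6.10),
$$\mathbb P[N_j<BQ(v)+\mu_j/2\mid X_0]\le\frac{4(BQ(v)+\mu_j)}{\mu_j^2}\le\frac C{s_j^2\mu}+\frac C{s_j\mu}\le C2^{-j}\eta^2.$$
Outside this event,
$$f_j(\mathbf X(x_0))\ge\frac{s_j}2(N_j-k+1)^{1/2}\ge cs_j^{3/2}(u\mu)^{1/2}.$$
By Lemma 6.4 and Markov's inequality, an oscillation of this size on $S(s_{j+1})$ has probability at most
$$\frac{C(s_ju)^{1/2}}{s_j^{3/2}(u\mu)^{1/2}}=C2^{-j}\eta.$$
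Summing over $j$ proves (6.11).

Now suppose that $X_0\notin\mathcal B_{\hat k}$, $M_0\le u$ and $D(X_0)\ge BQ(v)$. By (2.1), at least $(1-\alpha)B$ indices satisfy
$$D_b'\ge\hat k-1\ge D(X_0)\ge BQ(v). \tag{6.12}$$
Condition on $X_0$ and $X_b$, with $M_0\le u$ and $M_b>v+s$. Counting at a maximizer of $X_b$ shows that $D_b'$ is stochastically at most binomial with parameters $B$ and $Q(v+s)$. By Chebyshev's inequality and (6.10), the event $D'_b\ge BQ(v)$ then has probability at most
$$\frac{BQ(v+s)}{(sB\varphi(v+s))^2}\le C\eta^2.$$
So, outside an event of probability $C\eta$, at most $\eta B$ of the indices in (6.12) have $M_b>v+s$.

The fraction of indices with $M_b\le v+s$ is at most $F(v+s)+\eta$, outside an event of probability $1/(B\eta^2)\le C\eta$. By (6.9), $F(v+s)\le F(M_0)+C\eta$. Altogether, outside events of total probability $C\eta$, noncoverage implies
$$F(M_0)\ge1-\alpha-C\eta.$$
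This inequality also holds when $M_0>u$. Since $F(M_0)$ is uniform on $[0,1]$, the theorem follows. ∎

**Proof of Theorem 4.2.** Let $\xi_1,\dots,\xi_d$ be independent standard normal variables, and let $z$ be the $(1-\alpha)$-quantile of $\max_i|\xi_i|$. Let $g$ be an independent standard normal vector in $\mathbb R^N$. With $\nu=z/\sqrt N$, define
$$X(i,e)=(1-\nu^2)^{1/2}\xi_i+\nu\langle g,e\rangle,\qquad1\le i\le d,\quad e\in\mathbb R^N,\ |e|=1.$$
Denote the ingredients of the $b$th copy by $\xi_{b,i}$ and $g_b$. Put $\bar B=\lceil z^2/Q(2z)\rceil$.

Fix $d$ and let $N\to\infty$. Then $\max|X|\to\max_i|\xi_i|+z$ in probability, so $u\to2z$. Also, the Gram matrix of $\nu g_0,\dots,\nu g_{\bar B}$ tends to $z^2I$. For $N>\bar B+1$, the linear map $e\mapsto(\nu\langle g_b,e\rangle)_{0\le b\le\bar B}$ has a nontrivial kernel, so it sends the unit sphere and the unit ball onto the same set. We can thus choose $N=N(d)$ so that $|u-2z|\le z^{-2}$ and so that, with probability at least $1-1/d$, this image contains the centered ball of squared radius $z^2-1$.

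Now let $d\to\infty$. Then $\alpha_S\sim2Q(2z)$ and $\log(1/\alpha_S)\sim2z^2$. The hypothesis on $B$ becomes $BQ(2z)/z^2\to0$. In particular, $B\le\bar B$ eventually.

Let $i$ maximize $\xi_{0,i}$, and fix $A>0$. Since $2dQ(z)\to a=-\log(1-\alpha)$,
$$\mathbb P[\xi_{0,i}\le z-A/z]\to\exp(-ae^A/2).$$
Put
$$v=2z-\frac{A+2}z,\qquad y_0=z-\frac2z,\qquad y_b=-(\xi_{b,i}-v)_+\quad(1\le b\le B).$$
For large $d$ we have $y_0^2\le z^2-3$. Moreover,
$$\mathbb E\sum_{b=1}^By_b^2\le\frac{2BQ(v)}{v^2}\le C_A\frac{BQ(2z)}{z^2}\to0.$$

Thus, with probability tending to one, $\sum_{b=0}^By_b^2\le z^2-1$ and there is a unit vector $e$ with $\nu\langle g_b,e\rangle=(1-\nu^2)^{1/2}y_b$ for $0\le b\le B$. If also $\xi_{0,i}>z-A/z$, then
$$X_0(i,e)>(1-\nu^2)^{1/2}v\ge\max_{1\le b\le B}X_b(i,e).$$
Hence $\limsup\mathbb P[X_0\in\mathcal B_1]\le\exp(-ae^A/2)$. Let $A\to\infty$. ∎
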